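# Density matrix exponentiation with the optimal number of copies

Claude

*Autonomous unpublished manuscript*

*Abstract:* Copies of an unknown $d$-dimensional state $\rho$ can be used to apply $e^{-i\rho t}$ to another system. For accuracy $\epsilon$, the number of copies needed is known to be of order $t^2/\epsilon$. Here we determine that number up to an additive term that depends on neither the accuracy nor the dimension. It equals $\gamma_d(t)\,t^2/\epsilon+O(1+t^2)$, where $\gamma_d(t)=\max\{1-d^{-2},\,\mathrm{sinc}^2(t/(2d-2))\}$ for $d\ge3$, with a similar formula for qubits. The optimum is attained by one explicit unitary that couples the target to all the copies at once. Repeated partial swaps are therefore suboptimal in every finite dimension, but are optimal up to the additive term when the dimension is unrestricted.

&nbsp;

Density matrix exponentiation is the task of turning copies of an unknown state $\rho$ into the evolution $U=e^{-i\rho t}$. It was introduced by Lloyd, Mohseni and Rebentrost as the basis of quantum principal component analysis [1]. Their method applies a small partial swap between the target and each copy in turn, and uses $O(t^2/\epsilon)$ copies. This order is optimal [2], with explicit upper and lower constants $4$ and $0.032$ [3]. The sharpest previous result that we know of is that partial swaps need at most $\lceil t^2/\epsilon+3t\rceil$ copies, and that the leading constant $1$ is optimal in the limit $t\to0$ [4]. Sharp rates are listed as an open problem in [5]. This paper finds the optimum for every time and every dimension.

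A protocol is any channel $\Lambda$, independent of $\rho$, that takes the target and $n$ copies to the target. It implements $\mathcal E_\rho(\sigma)=\Lambda(\sigma\otimes\rho^{\otimes n})$, and its error is $\frac12\|\mathcal E_\rho-U(\cdot)U^\dagger\|_\diamond$. Let $N_d(t,\epsilon)$ be the least $n$ for which some protocol has error at most $\epsilon$ for every $d$-dimensional $\rho$. Our main theorem is that there is an absolute constant $C$ such that, for all $d\ge2$, $t>0$ and $0<\epsilon\le1$,

$$\Big|\,N_d(t,\epsilon)-\gamma_d(t)\frac{t^2}{\epsilon}\,\Big|\le C(1+t^2). \tag{1}$$

Here, with $\mathrm{sinc}\,x=(\sin x)/x$,

$$\begin{aligned}\gamma_d(t)&=\max\Big\{1-\frac1{d^2},\ \mathrm{sinc}^2\frac{t}{2(d-1)}\Big\}\qquad(d\ge3),\\ \gamma_2(t)&=\max\Big\{\frac34,\ \max_{0\le a\le1}\frac{1+a}2\,\mathrm{sinc}^2\frac{at}2\Big\}.\end{aligned}\tag{2}$$

In particular $\sup_dN_d(t,\epsilon)=t^2/\epsilon+O(1+t^2)$. Every $O(\cdot)$ below hides only an absolute constant.

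First, we give a protocol and bound its error in terms of the spectrum of $\rho$. Next, we maximize that bound over all spectra, which gives (2) and the upper half of (1). We then compare the protocol with partial swaps and extend it to the controlled evolution used in principal component analysis. Finally, we prove the lower half of (1).

Suppose that we have $n+1$ copies of $\rho$. Label the target $0$, and label the copies $1,\dots,n$ and $0'$. With $S_{ij}$ the swap operator, put

$$X=\frac1n\sum_{i=1}^nS_{0i},\qquad X'=\frac1n\sum_{i=1}^nS_{0'i},\qquad f(y)=\int_0^t(t-u)\sin(uy)\,du .$$

The protocol applies

$$V=e^{-itX}\,e^{if(X-X')/n}\tag{3}$$

and discards the copies. Collective couplings like $e^{-itX}$ have been used to program spin rotations from a pure reference state [6-7]. The other factor removes a systematic energy shift of order $1/n$.

Let $\rho$ have eigenvalues $p_j$ and eigenvectors $|j\rangle$. We claim that the error of (3) is at most

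$$\frac{t^2\gamma(\rho,t)}n+O\Big(\frac{t^3+t^4}{n^2}\Big),\tag{4}$$

where

$$\gamma(\rho,t)=\max_q\Big[\sum_{jk}q_jp_k\,\mathrm{sinc}^2\frac{t(p_j-p_k)}2-\sum_jq_jp_j^2-\mathrm{Var}_p(q)\Big].\tag{5}$$

The maximum is over probability vectors $q$, and $\mathrm{Var}_p(q)=\sum_jp_jq_j^2-(p\cdot q)^2$.

To prove (4), let $P$ denote the copies $1,\dots,n$. Let $\psi$ be the state of everything else, namely the target, a reference system and the copy $0'$. Put $\Omega=\psi\otimes\rho^{\otimes n}$ and $\langle Z\rangle=\mathrm{tr}_P[Z(1\otimes\rho^{\otimes n})]$. Call $Z=\frac1n\sum_iz_i$ a fluctuation if $z_i$ is a fixed Hermitian operator $z$ acting on copy $i$ and on the systems outside $P$, with $\|z\|\le4$ and $\langle z\rangle=0$. Both $X-\rho_0$ and $X-X'-(\rho_0-\rho_{0'})$ are fluctuations. Conjugating by a unitary outside $P$ preserves this property.

When a product of fluctuations is expanded and $P$ is traced out, every term in which some copy occurs exactly once vanishes. Counting the remaining terms gives $\|\langle Z_m\cdots Z_1Z_1\cdots Z_m\rangle\|=O(n^{-m})$ for $m\le4$, so $\|Z_1\cdots Z_m\Omega^{1/2}\|_2=O(n^{-m/2})$. By Cauchy-Schwarz, multiplying $\Omega$ by a total of $m\le4$ fluctuations, on either side, gives an operator of trace norm $O(n^{-m/2})$.

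Now let $W$ and $\tilde W$ be generated over a time $T$ by time-dependent fluctuations $Z(s)$ and $\tilde Z(s)$. The map $\Omega\mapsto W\Omega\tilde W^\dagger$ has generator $\mathcal Z(s)=-i(Z(s)\,\cdot\,-\,\cdot\,\tilde Z(s))$. The order-$m$ remainder of its Dyson series is the time-ordered integral of $\mathcal Z(s_m)\cdots\mathcal Z(s_1)\Omega$, propagated from $s_m$ to $T$. Propagation preserves the trace norm, so this remainder is $O(T^mn^{-m/2})$. The first-order term has zero partial trace. Hence, in trace norm,

$$\mathrm{tr}_P\,W\Omega\tilde W^\dagger=\psi+O(T^2/n).\tag{6}$$

We need more terms for $e^{-itX}=UW$. Here $z(s)=e^{is\rho_0}Se^{-is\rho_0}-\rho_0$. At third order only the terms with three equal copy indices survive, and they contribute $O(t^3/n^2)$. The fourth-order remainder is $O(t^4/n^2)$. For the second order, put $G=\int_0^tz(s)\,ds$ and note that

$$\langle z(s')z(s)\rangle=\sum_kp_k\,e^{i(s'-s)(\rho-p_k)}-\rho^2 .$$

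The integral of this over $0<s<s'<t$ is $\frac12\langle G^2\rangle+iK$, where $K=\sum_kp_kf(\rho-p_k)$. Therefore

$$\mathrm{tr}_P\,W\Omega W^\dagger=\psi+\frac1n\big(\mathcal D(\psi)-i[K,\psi]\big)+O\Big(\frac{t^3+t^4}{n^2}\Big),\tag{7}$$

where $\mathcal D(\psi)=\mathrm{tr}_1[G(\psi\otimes\rho)G]-\frac12\{\langle G^2\rangle,\psi\}$.

The other factor of $V$ cancels $K$. Since $|f|\le t^2/2$, it changes $\Omega$ to $\Omega+\frac in[f(X-X'),\Omega]+O(t^4/n^2)$. The operator $f(X-X')$ is an integral of the unitaries $e^{\pm iu(X-X')}$, $0\le u\le t$, with total weight $t^2/2$. Apply (6), in the interaction picture and with $T\le2t$, to each $e^{-itX}e^{\pm iu(X-X')}\Omega\,e^{itX}$ and to its adjoint. This shows that the commutator contributes

$$\frac in\,U[f(\rho_0-\rho_{0'}),\psi]U^\dagger+O(t^4/n^2).$$

Tracing out the copy $0'$ turns $f(\rho_0-\rho_{0'})$ into $K$. So the error is at most $\frac1{2n}\|\mathcal D\|_\diamond+O((t^3+t^4)/n^2)$.

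Each of the two terms of $\mathcal D$ has diamond norm at most $\|\langle G^2\rangle\|$. We improve this using the usual freedom to shift jump operators. Let $c$ be a real vector with $p\cdot c=0$, and subtract from $G$ the operator $t\sum_kc_k|k\rangle\langle k|$ acting on the copy. This operator commutes with $\rho$, so the cross terms cancel and $\mathcal D$ is unchanged. The new $\langle G^2\rangle$ is diagonal, with entries

$$t^2\Big[\sum_kp_k\,\mathrm{sinc}^2\frac{t(p_j-p_k)}2-p_j^2-2p_jc_j+\sum_kp_kc_k^2\Big].\tag{8}$$

The largest entry is the maximum of their average over $q$. That average is linear in $q$ and convex in $c$, so the minimax theorem [8] lets us minimize over $c$ first. The minimum is at $c_j=q_j-p\cdot q$ and gives (5). This proves (4).

We now show that

$$\gamma(\rho,t)\le\gamma_d(t)\quad\text{for every }d\text{-dimensional }\rho.\tag{9}$$

Two elementary facts will be used. The first is that $\mathrm{sinc}^2x'\le\mathrm{sinc}^2x$ whenever $0\le x\le2$ and $x'\ge x$. Hence $\gamma(\rho,t')\le\gamma(\rho,t)$ whenever $t\le4$ and $t'\ge t$. The second is that $\mathrm{sinc}^2\sqrt w=1-wH(w)$, where

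$$H(w)=\sum_{k\ge0}\frac{2^{2k+3}(-w)^k}{(2k+4)!}=\frac13-\frac{2w}{45}+\frac{w^2}{315}-\cdots .$$

On $[0,4]$ the series for $H$, $H'$ and $H''$ alternate with decreasing terms. So $H$ is convex there, and on $[0,\frac25]$ we have $\frac{71}{225}\le H\le\frac13$ and $\frac{66}{1575}\le-H'\le\frac2{45}$. In particular $\frac38\le-H'/H^2\le\frac12$ on $[0,\frac25]$.

Begin with $d=2$. Write $p=(\frac{1+a}2,\frac{1-a}2)$ with $a\ge0$, and $q=(\frac{1-u}2,\frac{1+u}2)$. Put $v=\mathrm{sinc}^2(at/2)$. The bracket in (5) equals

$$\tfrac12v(1+au)+\tfrac14(1-a^2)(1-u^2),$$

and the best $u$ is $\min\{1,av/(1-a^2)\}$. Where this is less than $1$, the value is $\frac v2+\frac{1-w}4+\frac{v^2k}4$, with $w=a^2$ and $k=w/(1-w)$.

For $t\le2$ this expression is convex in $w$. Indeed $v\ge\frac23$, $v'\ge-\frac13$, $v''\ge0$ and $k''\ge2k'$, so $(v^2k)''\ge2vk'(2v'+v)\ge0$. The overall maximum is therefore attained at $a=0$ or at a point with $u=1$. These give the two entries of $\gamma_2(t)$. At $t=2$ the first entry is the larger, because $(1+a)\,\mathrm{sinc}^2a\le(1+a)(1-\frac27a^2)<\frac32$ on $[0,1]$. By monotonicity, (9) holds with $\gamma_2(t)=\frac34$ for all $t\ge2$.

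Now take $d\ge3$. Put $r=d-1$ and $\ell(y)=1-\mathrm{sinc}^2(ty/2)$, and let $t_d$ be the first time at which $\ell(1/r)=d^{-2}$. Suppose that $t\le t_d$, and define

$$w=\frac{t^2}{4r^2},\qquad \tau=r^2\ell(1/r)=\frac{t^2}4H(w),\qquad\tau_*=\frac{r^2}{d^2}.$$

Then $\tau\le\tau_*$. Also $w\le\frac25$, because $\frac25H(\frac25)>\frac19$, and so $t^2/4\le225/71<4$. Thus $t_d<4$. By monotonicity $\gamma_d(t)=1-d^{-2}$ for $t\ge t_d$, and it suffices to prove (9) for $t\le t_d$. In that range (9) says that, for all $p$ and $q$,

$$\sum_{jk}q_jp_k\,\ell(p_j-p_k)+R\ \ge\ \frac\tau{r^2},\qquad R=\sum_jq_jp_j^2+\mathrm{Var}_p(q).\tag{10}$$

We reduce (10) to a polynomial inequality. Define

$$A_0=\frac4{2d+1},\qquad\bar\tau=\max\{\tau,1-A_0\},\qquad\theta=\frac\tau{\bar\tau}\le1,\qquad\kappa=-\frac{H'(w)}{H(w)^2},$$

and put $B=\kappa\tau\bar\tau$ and $A=1-\bar\tau-B/r^2$. The tangent to the convex function $H$ at $w$ gives

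$$\ell(y)\ge\theta y^2(1-A-By^2)\qquad(|y|\le1).\tag{11}$$

Let $\delta=\tau_*-\bar\tau$. Since $\tau_*-(1-A_0)=1/(d^2(2d+1))$, we have $0\le\delta\le d^{-2}$, and

$$0\le A\le A_0,\qquad0\le B\le\frac{\tau_*^2}2,\qquad(2d+1)\delta+\frac{2Bd}{r^2}\ge\frac1{d^2}.\tag{12}$$

The last inequality is immediate if $\bar\tau=1-A_0$. Otherwise $B\ge\frac38(\tau_*-\delta)^2\ge\frac38\tau_*^2-\frac34\delta$, and it follows from $3r^2\ge4d$ and $3d/(2r^2)\le2d+1$.

With $\mu=\sum_kp_k^2$, direct expansion gives

$$R=\mu^2-\sum_{jk}q_jp_k(p_j-p_k)^2+\mathrm{Var}_p(p+q).$$

Use $R\ge\theta R$, drop the variance, and insert (11). Then (10) follows if, for each $j$ and with $x=p_j$,

$$F:=\mu^2-\sum_{k\ne j}p_k\big[A(p_k-x)^2+B(p_k-x)^4\big]\ \ge\ \frac{\bar\tau}{r^2}.\tag{13}$$

Consider first the case in which the other $r$ eigenvalues all equal $b=(1-x)/r$. Put $g=b-x=(1-dx)/r$, so that $b=(1+g)/d$. Call the resulting values $\mu_0$ and $F_0$. Then $\mu_0=(1+rg^2)/d$, and

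$$\mu_0^2=d^{-2}+(1-\tau_*)(1-x)g^2+xg^2(x-d^{-2}).$$

Together with $r^{-2}-g^2=dx(2-dx)/r^2$, this yields

$$F_0-\frac{\bar\tau}{r^2}=\delta\big[r^{-2}-(1-x)g^2\big]+xg^2\Big[x-\frac1{d^2}+\frac{Bd}{r^2}(1-x)(2-dx)\Big].\tag{14}$$

Note that $Bd^2/r^2\le\frac12$. If $x\le1/d$, the first bracket is at least $(2d+1)xg^2$, because $2-dx\ge2(1-dx)^2$. The second is at least $2Bd/r^2-d^{-2}$, because $(1-x)(2-dx)\ge2-(d+2)x$. So (14) is nonnegative by (12). If $1/d\le x\le2/d$, both brackets are nonnegative. If $x\ge2/d$, the first is at least $-g^2$ and the second is at least $1/d$, so (14) is at least $g^2(2d^{-2}-\delta)\ge0$.

It remains to show that $F\ge F_0$. For $k\ne j$ write $p_k=b+\xi_k$, and let $\Xi=\sum_{k\ne j}\xi_k^2$. Then $\mu=\mu_0+\Xi$. Since the $\xi_k$ sum to zero, $\Xi\ge\frac r{r-1}\xi_k^2$ for each $k$. Expand each summand of (13) in $\xi_k$. The linear terms cancel, leaving

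$$F-F_0=\sum_{k\ne j}\xi_k^2\,(2\mu_0+\Xi-D_k),\tag{15}$$

where $D_k=A(p_k+2g)+B(p_kh_k+4g^3)$ and $h_k=6g^2+4g\xi_k+\xi_k^2$.

Suppose that $g\le0$. We claim that $p_kh_k\le4g^2+2\xi_k^2$. If $\xi_k\le0$, this holds because $p_k\le\frac13$ and $h_k\le8g^2+3\xi_k^2$. If $\xi_k>0$ and $p_k\le\frac23$, it holds because $h_k\le6g^2+\xi_k^2$. If $p_k>\frac23$, then $p_k>x$, so $\xi_k>|g|$ and $h_k\le2g^2+\xi_k^2$. As $A\le2/d$ and $B\le r/(2d)$, we obtain $D_k\le2\mu_0+\Xi$.

Suppose instead that $g>0$, so that $g\le b\le1/r$. We use the identity

$$2\mu_0-A_0(b+2g)=(2-3A_0+2dx^2)/r .$$

For $d=3$ the two $\xi_k$ equal $\pm\xi$, and the mean of the two $D_k$ is at most $A_0(b+2g)+B(\frac54+\frac52\xi^2)$. Since $B\le\frac8{81}$, $(2-3A_0)/r=\frac17$ and $\Xi=2\xi^2$, the sum (15) is nonnegative.

For $d\ge4$ put $\xi_+=\max\{\xi_k,0\}$. Since $\xi_k\ge-1/r$, we have $h_k=2g^2+(2g+\xi_k)^2\le2/r^2+(2/r+\xi_+)^2$. Since $p_k\le\min\{1,1/r+\xi_+\}$, it follows that

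$$p_kh_k+4g^3\le10/r^3+10\xi_+/r^2+(1+4/r)\xi_+^2 .$$

Using $B\le r^4/(2d^4)$ we get $2\mu_0+\Xi-D_k\ge\alpha_0-\alpha_1\xi_++\alpha_2\xi_+^2$, where

$$\alpha_0=\frac{2-3A_0}r-\frac{5r}{d^4},\qquad\alpha_1=A_0+\frac{5r^2}{d^4},\qquad\alpha_2=\frac r{r-1}-\frac12 .$$

For $d=4$ we have $\alpha_0>0.16$, $\alpha_1<0.63$ and $\alpha_2=1$. For $d\ge5$ we have $\alpha_0>0.74/d$, $\alpha_1\le2.64/d$ and $\alpha_2\ge\frac12$. In both cases $\alpha_1^2<4\alpha_0\alpha_2$. This proves (13), and with it (9).

Since $\gamma_d\ge\frac34$, equations (4) and (9) bound the error by $(t^2\gamma_d/n)(1+n_0/n)$ for some $n_0=O(t+t^2)$. This is at most $t^2\gamma_d/(n-n_0)$ when $n>n_0$. Taking $n=\lceil t^2\gamma_d/\epsilon+n_0\rceil$ proves the upper half of (1).

Let us compare this with $n$ partial swaps. On the input $|j\rangle$, their output is at trace distance exactly $(1-\cos^{2n}(t/n))(1-p_j)$ from the ideal one. As $n\to\infty$ their error is therefore at least $(1-o(1))\,t^2/n$ for every singular $\rho$. Since $\gamma_d(t)<1$, they are suboptimal for every $d$ and $t$.

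The difference can be large for the low-rank states that arise in principal component analysis. If the nonzero eigenvalues are simple and distinct eigenvalues differ by at least $\Delta$, then (5) gives

$$t^2\gamma(\rho,t)\le t^2\|\rho\|+4/\Delta^2 .$$

At long times and high accuracy, (3) thus saves a factor of about $1/\|\rho\|$ or more, without being told the spectrum. For a pure state the leading error in (4) is $4\sin^2(t/2)/n$. At $t=\pi$ this agrees with the optimum found in [9] for reflections built from permutations.

Phase estimation requires the controlled evolution, and (1) holds for it as well. The lower bound carries over by fixing the control. For the upper bound, apply $V$ conditionally. The derivation of (4) goes through with $z$, $G$ and $K$ multiplied by the projector onto control value $1$. The list (8) gains the entry $t^2\sum_kp_kc_k^2$, for control value $0$. At the saddle point this equals $t^2\mathrm{Var}_p(q)\le t^2/4$, which is less than $t^2\gamma_d$.

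We now show that no protocol does better. Fix a protocol with $n$ copies and error at most $\epsilon$. Averaging it over simultaneous unitary rotations of the target and the copies does not increase the worst-case error, so we may assume that it is covariant. Put

$$\nu=\frac{\sqrt{n\epsilon}}t,\qquad\lambda=\frac{(1+t^2)\epsilon}{t^2},$$

and note that $\epsilon\le\lambda$ and $\epsilon/t\le\lambda/2$. If $\lambda>10^{-4}$, then $t^2/\epsilon<10^4(1+t^2)$ and there is nothing to prove. So assume that $\lambda\le10^{-4}$, and also that $\nu\le1$. We will show that

$$\nu\ge\sqrt{\gamma_d(t)}-33\lambda,\tag{16}$$

which gives $n\ge\gamma_dt^2/\epsilon-66(1+t^2)$.

The proof uses two inequalities. Fix the input on the target and the reference, and let $\omega$ be the output as a function of $\rho$. For a matrix $L$, put $L_0=L-\mathrm{tr}\,\rho L$. Let $\nabla_L$ be the derivative in the direction $\rho L_0$, extended complex-linearly to non-Hermitian directions. Then for every operator $Y$,

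$$|\mathrm{tr}\,Y\nabla_L\omega|^2\le n\ \mathrm{tr}(L_0^\dagger\rho L_0)\ \mathrm{tr}(Y^\dagger Y\omega).\tag{17}$$

To see this, let $\hat Y$ be the image of $Y$ under the adjoint of the channel from the copies to the output. The left side is $|\mathrm{tr}\,\hat Y\rho^{\otimes n}\sum_i(L_0)_i|^2$. Now apply Cauchy-Schwarz and the Kadison-Schwarz inequality $\hat Y^\dagger\hat Y\le\widehat{Y^\dagger Y}$. Inequality (17) is the right-logarithmic-derivative Cramér-Rao bound [10], whose use for nearly pure outputs comes from work on coherence distillation [11-12].

The second inequality says that a systematic error leaves less room for a random one. Suppose that $\omega$ is within trace distance $\epsilon$ of a pure state $\chi$. Let $\eta=1-\langle\chi|\omega|\chi\rangle$ and $\beta=\|(1-\chi)\omega|\chi\rangle\|$. Then

$$\eta^2+\beta^2\le\epsilon^2.\tag{18}$$

Indeed, on the span of $|\chi\rangle$ and $(1-\chi)\omega|\chi\rangle$, the compression of $\chi-\omega$ is at least $\left(\begin{smallmatrix}\eta&-\beta\\-\beta&-\eta\end{smallmatrix}\right)$, while no eigenvalue of $\chi-\omega$ exceeds $\epsilon$. A similar two-by-two calculation appears in [9].

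The protocol need not be unbiased, so we average over $\rho$ and integrate by parts, as in the van Trees inequality [13]. Fix a subspace of dimension $m$, with $2\le m\le\lambda^{-1/2}$, and let $M=\lceil(1+t^2)/(m\epsilon)\rceil$. Then $M\ge m$ and

$$(1+t^2)/\epsilon\le mM\le2(1+t^2)/\epsilon .$$

On this subspace draw $\rho=\Gamma\Gamma^\dagger/\mathrm{tr}\,\Gamma\Gamma^\dagger$, where $\Gamma$ is an $m\times M$ matrix of independent standard complex Gaussians. This is the induced ensemble of [14]. The denominator is independent of $\rho$ and has mean $mM$. Wick's formula gives $\mathbb E\,\mathrm{tr}(\Gamma\Gamma^\dagger)^2=mM(m+M)$ and $\mathbb E\,\mathrm{tr}(\Gamma\Gamma^\dagger)^3=mM(m^2+3mM+M^2+1)$. Hence

$$\mathbb E\,\mathrm{tr}\rho^2\le\frac1m+\frac1M,\qquad\mathbb E\,\mathrm{tr}\rho^3\le\frac1{m^2}+\frac5{mM}.\tag{19}$$

For traceless $L$ on the subspace and smooth $\varphi$ we also have

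$$\mathbb E\,\nabla_L\varphi=mM\ \mathbb E\,[\mathrm{tr}(\rho L)\,\varphi].\tag{20}$$

This holds because $\nabla_L$ is the Wirtinger derivative that moves $\Gamma^\dagger$ in the direction $\Gamma^\dagger L$ with $\Gamma$ fixed. That vector field has divergence $M\,\mathrm{tr}L=0$, and it multiplies the Gaussian density by $-\mathrm{tr}(\Gamma\Gamma^\dagger L)$.

Write $|E\rangle\rangle=(E\otimes1)\sum_j|jj\rangle$ in a fixed basis of the subspace. Use the maximally entangled input $|\Phi\rangle=|1\rangle\rangle/\sqrt m$, whose ideal output is $\chi=U\Phi U^\dagger$. With $\eta$ and $\beta$ as in (18), define $y\in[0,1]$ by $\mathbb E\eta=\epsilon(1-y)$. Then $\mathbb E\beta^2\le2\epsilon^2y$.

Let $E_a$ be an orthonormal basis of the traceless Hermitian matrices on the subspace. Put $\nabla_a=\nabla_{E_a}$ and $Y_a=U|\Phi\rangle\langle\langle E_a|U^\dagger$, so that $\sum_aY_a^\dagger Y_a\le1-\chi$. We have $\nabla_aU=-iUH_a$ and $\nabla_aU^\dagger=iH_aU^\dagger$, where

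$$H_a=\int_0^te^{is\rho}\big(\rho E_a-\rho\,\mathrm{tr}\,\rho E_a\big)e^{-is\rho}\,ds .$$

The identity matrix would contribute nothing to the following sum, so completeness of the basis gives

$$Q:=\sum_aE_aH_a=\int_0^t\big[\mathrm{tr}(\rho e^{is\rho})\,e^{-is\rho}-\rho^2\big]\,ds .$$

Here $Q$ is a matrix on the subspace, and $\|Q\|_2\le2t\sqrt m$. Direct differentiation gives $\sum_a\mathrm{tr}\,Y_a\nabla_a\chi=-i\,\mathrm{tr}\,Q/\sqrt m$ and

$$\sum_a\nabla_aY_a=-iU\Big(\frac1{\sqrt m}\sum_a|H_a\rangle\rangle\langle\langle E_a|-|\Phi\rangle\langle\langle Q^\dagger|\Big)U^\dagger .$$

The linear map $E_a\mapsto H_a$ has norm at most $2t$ in the Hilbert-Schmidt metric, so the last operator has norm at most $4t\sqrt m$.

Apply (20) to $\varphi_a=\mathrm{tr}\,Y_a(\omega-\chi)$, with $L=E_a$, and sum over $a$. Since $\sum_a|\varphi_a|^2\le\beta^2$ and $\sum_a(\mathrm{tr}\,\rho E_a)^2=\mathrm{tr}\rho^2-1/m$, the right side has modulus at most $m\epsilon\sqrt{2My}$. On the left side, the derivatives of the $Y_a$ contribute at most $8\epsilon t\sqrt m$. The derivatives of $\omega$ contribute at most $\sqrt{n\epsilon(1-y)(m-1/m)}$, by (17) and Cauchy-Schwarz, because the variances of the $E_a$ in $\rho$ sum to $m-\mathrm{tr}\rho^2$. Hence

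$$\frac{|\mathbb E\,\mathrm{tr}\,Q|}{tm}\le\nu\sqrt{(1-m^{-2})(1-y)}+2\sqrt{\lambda y}+8\epsilon .$$

In the other direction, $\cos x\ge1-x^2/2$ gives

$$\mathrm{Re}\,\mathrm{tr}\,Q\ge t(m-\mathrm{tr}\rho^2)-\frac{t^3}6\,(m\,\mathrm{tr}\rho^3-\mathrm{tr}\rho^2).$$

By (19), and since $\mathrm{tr}\rho^2\ge1/m$, the mean of this is at least $tm(1-m^{-2}-\epsilon)$. Combining the two estimates and dividing by $\sqrt{1-m^{-2}}\ge\sqrt3/2$, we find

$$\sqrt{1-m^{-2}}\le\nu(1-y/2)+3\sqrt{\lambda y}+11\lambda .$$

This forces $\nu\ge\frac12$. Since $3\sqrt{\lambda y}\le y/8+18\lambda$, we conclude that

$$\nu\ge\sqrt{1-m^{-2}}+y/8-29\lambda.\tag{21}$$

If $d>\lambda^{-1/2}$, then (21) with $m=\lfloor\lambda^{-1/2}\rfloor$ gives $\nu\ge1-33\lambda$, which implies (16). If $d\le\lambda^{-1/2}$ and $\gamma_d=1-d^{-2}$, then (21) with $m=d$ gives (16). In the remaining case $d\le\lambda^{-1/2}$ and the second entry of (2) is the larger. Then $t<4$, and $t<2$ if $d=2$.

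For this case we use covariance. Differentiating the covariance relation shows that the derivative of $\mathcal E_\rho(\sigma)$ in the direction $[J,\rho]$ is $[J,\mathcal E_\rho(\sigma)]-\mathcal E_\rho([J,\sigma])$. This holds for anti-Hermitian $J$, and hence for all $J$ by linearity.

Number the eigenvectors of $\rho$ from $0$ to $r=d-1$, and suppose that $\Delta_k=p_k-p_0>0$ for $k\ge1$. Take $\sigma=|0\rangle\langle0|$, $\omega=\mathcal E_\rho(\sigma)$ and $J=|k\rangle\langle0|$. Then $[J,\rho]=\rho L$ with $L=-\Delta_kJ/p_k$. Write

$$\langle k|\mathcal E_\rho(J)|0\rangle=e^{-it\Delta_k}(1-\delta_k),\qquad|\delta_k|\le2\epsilon .$$

With $Y=J^\dagger$, inequality (17) reads

$$\big|\omega_{00}-\omega_{kk}-e^{-it\Delta_k}(1-\delta_k)\big|\le\Delta_k\sqrt{n\omega_{kk}/p_k}.$$

Multiply inside the modulus by $e^{it\Delta_k/2}$ and take the imaginary part. Since $0\le1-\omega_{00}+\omega_{kk}\le2\epsilon$, this gives

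$$2\sin(t\Delta_k/2)+\mathrm{Im}\,\delta_k-2\epsilon t\Delta_k\le\Delta_k\sqrt{n\omega_{kk}/p_k}.\tag{22}$$

For $d=2$, take $p_1=(1+a)/2$ with $a$ the maximizer in (2), which must be at least $\frac12$. Then $\Delta_1=a$, and (22) gives $\nu\ge\sqrt{\gamma_2}-4\epsilon/t-2\epsilon\ge\sqrt{\gamma_2}-4\lambda$.

For $d\ge3$, fix $|0\rangle$ and draw $\rho$ from the ensemble above on its orthogonal complement, so that $m=r$ and $p_0=0$. Put $\eta_0=1-\omega_{00}$ and $\zeta=\frac1r\sum_k\mathrm{Im}\,\delta_k$, and define $y_0\in[0,1]$ by $\mathbb E\eta_0=\epsilon(1-y_0)$. Summing (22) and applying Cauchy-Schwarz gives

$$\sum_k2\sin(tp_k/2)+r\zeta-2\epsilon t\le\sqrt{n\eta_0}.$$

The function $2\sin(tp/2)+t^3p^3/24$ is convex for $p\ge0$. By Jensen's inequality and (19), the sum on the left has mean at least $2r\sin(t/2r)-5t^3/(24rM)\ge t(\sqrt{\gamma_d}-\epsilon)$. Therefore

$$\sqrt{\gamma_d}-3\epsilon\le\nu(1-y_0/2)+\frac rt\,\mathbb E|\zeta|.\tag{23}$$

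The trivial bound $|\zeta|\le2\epsilon$ would leave a remainder that grows with $d$. To do better, let $|\Psi_\pm\rangle=(|00\rangle\pm|\Phi\rangle)/\sqrt2$. Run the protocol on $\Psi_+$, undo $U$, and call the result $\omega'$. With $\eta$ still denoting the infidelity for the input $\Phi$,

$$\langle00|\omega'|00\rangle=\frac{1-\eta_0}2,\qquad\langle\Phi|\omega'|\Phi\rangle=\frac{1-\eta}2,\qquad\langle\Phi|\omega'|00\rangle=\frac12\Big(1-\frac1r\sum_k\delta_k\Big).$$

So $\omega'$ has infidelity at least $(\eta_0+\eta)/2$, and $\mathrm{Im}\langle\Psi_-|\omega'|\Psi_+\rangle=\zeta/2$. By (18),

$$\zeta^2\le4\epsilon^2-(\eta_0+\eta)^2\le4\epsilon(2\epsilon-\eta_0-\eta).$$

Thus $\mathbb E|\zeta|\le2\epsilon(\sqrt{y_0}+\sqrt y)$. Since $\nu\le1$ and $\lambda\le r^{-2}$, inequality (21) gives $y\le8(r^{-2}+29\lambda)$, and so $\sqrt y\le16/r$. Substitute these bounds in (23), using $\nu\ge\frac12$ and $2r\epsilon/t\le r\lambda\le\sqrt\lambda$. The result is

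$$\sqrt{\gamma_d}-3\lambda\le\nu-\frac{y_0}4+\sqrt{\lambda y_0}+16\lambda\le\nu+17\lambda .$$

This proves (16) in the last case, and completes the proof of (1).

&nbsp;

*Discussion:* At any fixed time, equation (1) gives the cost of density matrix exponentiation to within a bounded number of copies, uniformly in the accuracy and the dimension. For $d\ge3$ the hardest state changes abruptly at the time $t_d$. Before it, the hardest state is uniform on a hyperplane, and after it, the hardest state is maximally mixed. The threshold is about $2.36$ for $d=3$ and tends to $\sqrt{12}$ as $d$ grows.

In large dimension the worst-case saving over partial swaps is small. The main content of (1) there is the lower bound, which shows that the constant $1$ cannot be improved at any time by a protocol that works in all dimensions. The large savings are those given by (4) for states with separated eigenvalues.

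The remainder in (1) cannot be made $o(t^2)$ uniformly in $\epsilon$, since no copies are needed at $\epsilon=1$. We have not tried to optimize $C$, and we have counted only copies, not gates or memory. It would be interesting to know whether $N_d(t,\epsilon)-\gamma_d(t)t^2/\epsilon$ has a limit as $\epsilon\to0$, apart from rounding.

&nbsp;

*References:*

[1] S. Lloyd, M. Mohseni, P. Rebentrost, *Nature Physics* **10**, 631 (2014); arXiv:1307.0401.

[2] S. Kimmel, C.Y.-Y. Lin, G.H. Low, M. Ozols, T.J. Yoder, *npj Quantum Information* **3**, 13 (2017).

[3] B. Go, H. Kwon, S. Park, D. Patel, M.M. Wilde, *Quantum Sci. Technol.* **10**, 045058 (2025); arXiv:2412.02134.

[4] S. Senge, 'LAIF: Autoresearch for the Rest of Us,' Section 10.19.9, arXiv:2612.01141.

[5] Z. Li, E. Theil, A.W. Harrow, I. Chuang, 'An exponential sample-complexity advantage for coherent quantum inference,' arXiv:2605.21457.

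[6] I. Marvian, R.B. Mann, *Phys. Rev. A* **78**, 022304 (2008).

[7] Y. Mo, G. Chiribella, *New J. Phys.* **21**, 113003 (2019); arXiv:1906.01300.

[8] M. Sion, *Pacific J. Math.* **8**, 171 (1958).

[9] E. Schoute, D. Grinko, Y. Subaşı, T. Volkoff, 'Quantum programmable reflections,' arXiv:2411.03648.

[10] H.P. Yuen, M. Lax, *IEEE Trans. Inf. Theory* **19**, 740 (1973).

[11] I. Marvian, *Nature Communications* **11**, 25 (2020); arXiv:1805.01989.

[12] S. Kazi, I. Marvian, 'Optimal distillation of qubit clocks,' arXiv:2510.08493.

[13] R.D. Gill, B.Y. Levit, *Bernoulli* **1**, 59 (1995).

[14] K. Życzkowski, H.-J. Sommers, *J. Phys. A* **34**, 7111 (2001).
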